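\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Spectral Pruning with Approximate Eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sweep cut of an approximate eigenvector is usually judged by the edges that it cuts.
We study the subgraph that it leaves behind.
Suppose that a nonnegative vector satisfies the Laplacian eigenvalue equation for $\nu$ up to a pointwise residual $\delta\nu\theta$.
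We show that removing the vertices where it is at least $\theta$ lowers the eigenvalues below $\nu$ by at most $O(\nu/\log^2(1/\delta))$.
This yields expander pruning for the spectral gap, without the quadratic loss of Cheeger's inequality.
If edges of total weight $k\le e^{-19/\sqrt\eta}\lambda\vol(V)$ are deleted from a graph with spectral gap $\lambda$, then removing volume at most $16k/(\eta\lambda)$ restores a gap of $(1-\eta)\lambda$.
The algorithm is deterministic and online.
For fixed $\eta$ and the normalized Laplacian of an unweighted graph, it takes $O(\lambda^{-2})$ amortized time per deletion.
Weighted examples show that the eigenvalue loss, the volume bound, and the exponent in the restriction on $k$ are all optimal up to constant factors.
We deduce a min--max theorem: the best low eigenvalues of almost spanning induced subgraphs are asymptotically the Courant--Fischer values over delocalized vectors.
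\end{abstract}

\section{Introduction}

Spectral partitioning computes an approximate eigenvector of a graph Laplacian and splits the vertices at a threshold.
Fairbanks, Sanders, and Bader~\cite{FSB} asked how accurate the vector must be for this procedure to reveal the structure of the graph.
They used the eigenresidual to control the pointwise error, and the pointwise error to control the conductance of the cut.
They also showed that a blend, meaning a linear combination of eigenvectors, can serve as well as an eigenvector.

Conductance describes only the boundary of a cut.
When partitioning is applied recursively, or is used to strip away a few troublesome vertices, the next computation runs on the subgraph that remains.
The eigenvalues of that subgraph can be far smaller than those of the original graph, because the removed vertices may have held it together.
For an exact eigenvector $y$ of the second eigenvalue, Fiedler~\cite{Fiedler} proved that $\{y<\theta\}$ is connected for every $\theta>0$.
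We ask how well connected such a set is, and what residual is enough to guarantee it.
The answer gives a method for repairing the spectrum of a damaged graph.

We first fix notation.
A graph $G$ has a finite vertex set $V$, symmetric edge weights $w_{uv}\ge0$, and vertex masses $\mu_v>0$.
Write $d_v=\sum_{u\ne v}w_{uv}$ and $\vol(S)=\sum_{v\in S}\mu_v$.
Inner products and norms are weighted by the masses, so $\ip fg=\sum_v\mu_vf_vg_v$, $\norm f_p^p=\sum_v\mu_v|f_v|^p$, and $\norm f=\norm f_2$.
Products and quotients of vectors are taken entrywise.
The Laplacian and its energy are
\[
(\Delta f)_v=\frac1{\mu_v}\sum_u w_{uv}(f_v-f_u),
\qquad
\cE(f)=\ip f{\Delta f}=\sum_{\{u,v\}}w_{uv}(f_u-f_v)^2 .
\]
The eigenvalues of $\Delta$ are $0=\lambda_1(G)\le\lambda_2(G)\le\cdots$, and $\lambda_2(G)$ is the spectral gap.
The choice $\mu=d$ gives the spectrum of the normalized Laplacian, and $\mu=\ones$ gives that of the combinatorial Laplacian.
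Masses never change when edges or vertices are removed.
For $\mu=d$, replacing them by the smaller new degrees could only raise the eigenvalues.

A set $A\subseteq V$ has two spectra.
The eigenvalues $\lambda_j(G[A])$ of the induced subgraph belong to the energy $\cE_A$, which counts only edges inside $A$.
The Dirichlet eigenvalues $\lambda_j^D(A)$ belong to $\cE$ restricted to vectors that vanish outside $A$.
Both are $+\infty$ for $j>|A|$.
The Courant--Fischer theorem gives
\begin{equation}\label{eq:interlace}
\lambda_j^D(A)\ge\lambda_j(G)
\qquad\text{and}\qquad
\lambda_j^D(A)\ge\lambda_j(G[A]).
\end{equation}
Our goal is to find sets on which the second inequality is nearly an equality.

The standard way to repair a damaged graph works with the conductance $\phi(G)$.
This is the minimum, over cuts, of the weight of the cut divided by the smaller of the two volumes.

\begin{thm}[Expander pruning, Saranurak and Wang~\cite{SW}]\label{thm:SW}
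Let $G$ be unweighted with $m$ edges, $\mu=d$, and $\phi(G)\ge\phi$.
Under an online sequence of $k\le\phi m/10$ edge deletions, a deterministic algorithm maintains a growing set $P$ with $\vol(P)\le8k/\phi$ and at most $4k$ boundary edges, such that the current graph minus $P$ has conductance at least $\phi/6$.
The total time is $O(k\phi^{-2}\log m)$.
\end{thm}

Cheeger's inequality $\lambda_2/2\le\phi\le\sqrt{2\lambda_2}$ turns this into a statement about eigenvalues: a gap of $\lambda$ becomes a gap of $\lambda^2/288$.
No conductance guarantee can avoid the square.
For example, hang a path of $\ell$ vertices, with unit masses and weights, from a very heavy hub.
Join each remaining vertex of the path to the hub by a spoke of weight $1/\ell$.
Deleting the spokes lowers the conductance by a factor of at most two, while the gap falls from at least $1/\ell$ to $O(1/\ell^2)$.

\subsection{A Model Problem}

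Fairbanks, Sanders, and Bader tested their tolerances on the ring of cliques, whose eigenpairs are known in closed form.
We use a model problem for the same purpose.
Ours is a weighted clique with paths attached, which we call whiskers.
The masses decay geometrically along each whisker, and the low eigenvectors grow at the matching rate.
A vertex of exponentially small mass therefore has a polynomially large effect on the gap.
We link the tips of the whiskers so that the loss of one tip forces the removal of the next, which is four times heavier.
This cascade limits what any pruning method can achieve.

\subsection{Contributions}

Throughout, $\eta\in(0,1)$ and
\[
c_\eta=e^{-19/\sqrt\eta}.
\]

Theorem~\ref{thm:sweep} is a quantitative form of Fiedler's theorem for approximate eigenvectors.
It applies to a nonnegative vector whose residual is bounded pointwise, and only from one side, on the sweep set.
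The tolerance does not depend on the size of the graph or on any eigengap.

Theorem~\ref{thm:prune} is our main result.
Suppose that $\lambda_2(G)\ge\lambda$ and that edges of total weight $k$ are deleted.
For $k<\lambda\vol(V)/128$, pruning volume at most $32k/\lambda$ leaves a gap of $\lambda/16$.
For $k\le c_\eta\lambda\vol(V)$, pruning volume at most $16k/(\eta\lambda)$ leaves a gap of $(1-\eta)\lambda$.
The algorithm is an online coordinate relaxation and computes no flows.
The theorem also covers graphs with several eigenvalues below $\lambda$, where the allowed $k$ depends on how spread out the blends of their eigenvectors are.

The same method applies when the damage is not known.
If some induced subgraph omits a fraction $\rho\le c_\eta$ of the volume and has gap $\lambda$, then Theorem~\ref{thm:find} finds one that omits a fraction at most $12\rho/\eta$ and has gap $(1-\eta)\lambda$.
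Theorem~\ref{thm:deloc} and Corollary~\ref{cor:limit} show that delocalized vectors are asymptotically the only obstruction to raising any fixed eigenvalue by removing a small volume.

Section~\ref{sec:model} proves matching lower bounds on weighted graphs.
In particular, if $k$ is unrestricted, the worst-case volume needed to restore a gap of $(1-\eta)\lambda$ is $e^{\Theta(1/\sqrt\eta)}k/\lambda$.

\subsection{Related Work}

The robustness of expansion has mostly been studied through cuts.
Bagchi et al.~\cite{BBCES} remove sparse sets from a faulty network until expansion is restored up to a constant factor.
Related statements appear in work of Louf and Skerman~\cite{LS} on large induced expanders, and of Peng and Shen~\cite{PS} on testing for them.
Nanongkai, Saranurak, and Wulff-Nilsen~\cite{NSW} made pruning a tool for dynamic algorithms.
The flow technique behind Theorem~\ref{thm:SW} has since been parallelized~\cite{CMPS}, and pruning with polylogarithmic worst-case update time is known~\cite{MPS}.
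All of these results certify expansion of cuts.
We know of no earlier pruning theorem that preserves an arbitrary spectral gap even up to a constant factor.
Our theorem does not replace Theorem~\ref{thm:SW}, since it does not bound the boundary of the pruned set by $O(k)$.

Localized eigenvectors are a known difficulty for spectral methods.
Cucuringu and Mahoney~\cite{CM} measure localization in data by the inverse participation ratio, which we also use.
For sparse random graphs, Coja-Oghlan~\cite{CO} obtains a large gap on a large subgraph.
Zhang~\cite{Zhang} suppresses localized eigenvectors heuristically by learning a diagonal perturbation.
Our diagonal perturbations are vertex multipliers of a semidefinite program, similar to those that Orecchia and Vishnoi~\cite{OV} use for balanced cuts.
The new step is to exchange such a perturbation for an actual removal of vertices at almost no cost in the eigenvalues.

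The proof of Theorem~\ref{thm:sweep} combines three classical devices: Barta's supersolution bound~\cite{Barta}, a logarithmic Caccioppoli inequality in the style of Moser~\cite{Moser}, and the IMS localization formula~\cite{Simon}.
Our relaxation resembles the push method of Andersen, Chung, and Lang~\cite{ACL} and its $\ell_1$-regularized formulation~\cite{FRSCM}.
The term $\norm x^2$ enters our objective with the opposite sign, so the objective need not be convex.

\section{Sweep Cuts that Preserve Eigenvalues}\label{sec:general}

Section~\ref{sec:sweep} shows that a small pointwise residual forces the two spectra of a sweep set to agree at the low end.
Section~\ref{sec:relax} constructs a vector with such a residual.
Sections~\ref{sec:prune} and~\ref{sec:deloc} apply the construction to deleted edges and to localized eigenvectors.

\subsection{From the Residual to the Spectrum}\label{sec:sweep}

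Every edge that leaves a sublevel set of a vector goes toward a larger value.
This gives the boundary terms in the following lemma a favorable sign.

\begin{lemma}\label{lem:hardy}
Let $h$ be a positive vector, $A=\{h<1\}$, and $\xi_v=\ln(1/h_v)$.
Every vector $f$ on $A$ satisfies
\begin{equation}\label{eq:barta}
\cE_A(f)\ge\ip{f^2}{\Delta h/h}
\end{equation}
and
\begin{equation}\label{eq:cacc}
\sum_{\{u,v\}\subseteq A}w_{uv}|f_uf_v|(\xi_u-\xi_v)^2+\sum_{u\in A,\,v\notin A}w_{uv}f_u^2\xi_u^2
\;\le\;4\,\cE_A(f)-2\ip{f^2}{\Delta h/h}.
\end{equation}
Here $\Delta$ is the Laplacian of the whole graph, and $f$ is extended by zero.
\end{lemma}

\begin{proof}
For $\beta\in\{1,\frac12\}$, expand $\cE_A(f)-\beta\ip{f^2}{\Delta h/h}$ over the edges.
Put $z=h_v/h_u$.
An edge $uv$ inside $A$ contributes $w_{uv}$ times
\[
(1-\beta+\beta z)f_u^2+(1-\beta+\beta/z)f_v^2-2f_uf_v .
\]
For $\beta=1$ this is a square.
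For $\beta=\frac12$ the inequality of arithmetic and geometric means bounds it below by
\[
2|f_uf_v|\Big(\cosh\frac{\xi_u-\xi_v}2-1\Big)\ge\frac14|f_uf_v|(\xi_u-\xi_v)^2 .
\]
An edge with $u\in A$ and $v\notin A$ has $z\ge e^{\xi_u}$ and $\xi_u>0$.
It contributes $w_{uv}$ times $\beta(z-1)f_u^2\ge\frac\beta2\xi_u^2f_u^2$.
Summing gives \eqref{eq:barta} for $\beta=1$ and \eqref{eq:cacc} for $\beta=\frac12$.
\end{proof}

\begin{thm}[Residual tolerance]\label{thm:sweep}
Let $x\ge0$, $\nu>0$, $\theta>0$, $\delta\in(0,1)$, and $A=\{x<\theta\}$.
Assume that
\begin{equation}\label{eq:residual}
\nu x_v-(\Delta x)_v\le\delta\nu\theta\qquad\text{for every }v\in A.
\end{equation}
Then the following hold for every $j$.
\begin{itemize}
\item[(a)] If $\lambda_j^D(A)\ge\nu$, then $\lambda_j(G[A])\ge\frac14(1-\delta)^2\nu$.
\item[(b)] $\displaystyle\lambda_j(G[A])\ge\min\{\lambda_j^D(A),\nu\}-\frac{20\,\nu}{\ln^2(1/\delta)}$.
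\end{itemize}
\end{thm}

\begin{proof}
Scale $x$ so that $\theta=1$, and assume $j\le|A|$.
Let $\chi$ be any vector that is positive on $A$ and zero elsewhere.
Multiplication by $\chi$ maps the span of the first $j$ eigenvectors of $G[A]$ onto a space of dimension $j$.
By the Courant--Fischer theorem, there is a unit vector $f$ on $A$ with
\begin{equation}\label{eq:choice}
\cE_A(f)\le\lambda_j(G[A]),\qquad\cE(\chi f)\ge\lambda_j^D(A)\norm{\chi f}^2 .
\end{equation}
The two parts use different choices of $\chi$.

(a) Take $\chi=\max\{1-x,0\}$ and $\tau=1-\delta$.
We have $\chi\ge1-x$ everywhere, with equality on $A$.
Hence $\Delta\chi\le-\Delta x\le\nu(\chi-\tau)$ on $A$.
Summing the identity
\[
(\chi_uf_u-\chi_vf_v)^2=\chi_u\chi_v(f_u-f_v)^2+(\chi_u-\chi_v)(\chi_uf_u^2-\chi_vf_v^2)
\]
over the edges, and using $\chi\le1$, gives
\[
\cE(\chi f)\le\cE_A(f)+\ip{\chi f^2}{\Delta\chi}\le\cE_A(f)+\nu\norm{\chi f}^2-\nu\tau\ip\chi{f^2}.
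\]
By \eqref{eq:choice} the left side is at least $\nu\norm{\chi f}^2$, so $\nu\ip\chi{f^2}\le\cE_A(f)/\tau$.
Now apply \eqref{eq:barta} with $h=(1+x)/2$.
On $A$ we have $\Delta h/h\ge\nu(\tau-\chi)/(1+x)\ge\nu(\tau/2-\chi)$.
Therefore
\[
\frac{\nu\tau}2\le\cE_A(f)+\nu\ip\chi{f^2}\le\frac2\tau\cE_A(f),
\]
which proves (a).

(b) Take $h=(x+\delta)/(1+\delta)$, $R=\ln(1+1/\delta)$, and $\omega=\pi/(2R)$.
Then $A=\{h<1\}$.
On $A$ we have $0<\xi\le R$, and \eqref{eq:residual} becomes
\begin{equation}\label{eq:super}
\Delta h/h\ge\nu\big(1-2e^{\xi-R}\big)\ge-\nu .
\end{equation}
Let $\chi=\sin(\omega\xi)$ and $\zeta=\cos(\omega\xi)$ on $A$, and choose $f$ as in \eqref{eq:choice}.
On an edge inside $A$,
\begin{align*}
(\chi_uf_u-\chi_vf_v)^2+(\zeta_uf_u-\zeta_vf_v)^2
&=(f_u-f_v)^2+2f_uf_v\big(1-\cos\omega(\xi_u-\xi_v)\big)\\
&\le(f_u-f_v)^2+\omega^2|f_uf_v|(\xi_u-\xi_v)^2 .
\end{align*}
On an edge that leaves $A$ at $u$ we have $\chi_u^2f_u^2\le\omega^2\xi_u^2f_u^2$.
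Summing, and applying \eqref{eq:cacc} and \eqref{eq:super}, gives
\begin{equation}\label{eq:ims}
\cE(\chi f)+\cE_A(\zeta f)\le(1+4\omega^2)\cE_A(f)+2\omega^2\nu .
\end{equation}
Since $\zeta=\sin\omega(R-\xi)$ and $y^2e^{-y}\le1$ for $y\ge0$, we have $\zeta^2e^{\xi-R}\le\omega^2$.
Thus \eqref{eq:barta} and \eqref{eq:super} give
\[
\cE_A(\zeta f)\ge\nu\norm{\zeta f}^2-2\omega^2\nu .
\]
Insert this and \eqref{eq:choice} into \eqref{eq:ims}.
Because $\norm{\chi f}^2+\norm{\zeta f}^2=1$, we obtain
\[
(1+4\omega^2)\lambda_j(G[A])\ge\min\{\lambda_j^D(A),\nu\}-4\omega^2\nu .
\]
If $\lambda_j(G[A])>\nu$ there is nothing to prove.
Otherwise the loss is at most $8\omega^2\nu=2\pi^2\nu/R^2\le20\nu/\ln^2(1/\delta)$.
\end{proof}

\begin{rem}
Let $y$ be an exact eigenvector for $\lambda_j(G)>0$, with least entry $-c$, and let $\theta>0$.
Apply part (a) to $x=y+c$ at the threshold $\theta+c$, and use \eqref{eq:interlace}.
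The result is
\[
\lambda_j\big(G[\{y<\theta\}]\big)\ge\frac14\Big(\frac\theta{\theta+c}\Big)^2\lambda_j(G).
\]
For $j=2$, positivity of the left side is Fiedler's theorem.
The condition $\delta<1$ cannot be relaxed.
On a star with unit weights and masses, let $x$ be $1$ at the center and $0,0,3$ at the three leaves.
Then \eqref{eq:residual} holds with $\nu=\theta=\delta=1$, and $\lambda_2^D(A)=1$, but $G[A]$ is disconnected.
\end{rem}

\subsection{Reaching the Tolerance by Relaxation}\label{sec:relax}

A \emph{grounding} of a graph $H$ on $V$ is a vector $p\ge0$.
Its total weight is $t=\sum_vp_v$, and its energy is
\[
\cE_p(f)=\cE_H(f)+\sum_vp_vf_v^2 .
\]
Write $\lambda_j(H,p)$ for the eigenvalues of this form with respect to $\norm f^2$.
We will exchange a light grounding for the removal of a small set.
The exchange requires that vectors of low energy be spread over a volume of about $s$, in the sense that
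\begin{equation}\label{eq:spread}
\cE_p(f)\ge\lambda\Big(\norm f^2-\frac{\norm f_1^2}s\Big)\qquad\text{for all }f.
\end{equation}

Fix $\nu\in(0,\lambda]$, $\delta\in(0,1)$, and a positive integer $N$ with $d_v^H+p_v\le N\nu\delta\mu_v$ for all $v$, where $d^H$ is the degree in $H$.
Define the residual
\[
r_v=\nu x_v-(\Delta_Hx)_v+\frac{p_v}{\mu_v}(1-x_v).
\]
\begin{quote}
\textbf{Relaxation.} Start from $x=0$.
While some vertex has $x_v<1$ and $r_v>\delta\nu$, increase $x_v$ by $1/N$.
When there is no such vertex, report $A=\{x<1\}$.
\end{quote}
The entries of $x$ stay in $[0,1]$, so there are at most $N|V|$ steps.
Between steps we allow edge weights to decrease and entries of $p$ to increase.
The relaxation then resumes from the current $x$.

\begin{lemma}\label{lem:relax}
Suppose that \eqref{eq:spread}, the condition on $N$, and $t<\nu^2\delta^2s/(8\lambda)$ hold at all times.
Then at all times
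\begin{equation}\label{eq:size}
(\lambda-\nu)\norm x^2+\frac{\nu\delta}2\norm x_1\le2t .
\end{equation}
Whenever $A$ is reported, both conclusions of Theorem~\ref{thm:sweep} hold for $H[A]$, with $\lambda_j(H,p)$ in place of $\lambda_j^D(A)$.
\end{lemma}

\begin{proof}
Consider the potential
\[
\Phi(x)=\cE_H(x)+\sum_vp_v(x_v^2-2x_v)-\nu\norm x^2+\nu\delta\norm x_1 ,
\]
which starts at zero.
Decreasing a weight or increasing $p$ does not increase $\Phi$, because $0\le x\le1$.
If $r_v>\delta\nu$, then increasing $x_v$ by $a\in[0,1/N]$ changes $\Phi$ by
\[
a\mu_v(\nu\delta-2r_v)+a^2(d_v^H+p_v-\nu\mu_v)\le-a\nu\delta\mu_v+a^2N\nu\delta\mu_v\le0 .
\]
So we may regard each step as a continuous motion, and $\Phi\le0$ throughout.
With \eqref{eq:spread} this gives
\[
(\lambda-\nu)\norm x^2+\norm x_1\Big(\nu\delta-\frac{\lambda\norm x_1}s\Big)\le2\sum_vp_vx_v\le2t .
\]
If $\norm x_1$ ever equaled $\nu\delta s/(2\lambda)$, the left side would be at least $\nu^2\delta^2s/(4\lambda)>2t$.
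By continuity $\norm x_1$ stays below this value, and \eqref{eq:size} follows.

For the last claim, add a vertex $*$ with $x_*=1$ and join it to each $v$ with weight $p_v$.
In the enlarged graph, $r_v$ is the left side of \eqref{eq:residual}.
Thus Theorem~\ref{thm:sweep} applies to a reported set $A$, with $\theta=1$.
The subgraph induced by $A$ is $H[A]$.
A vector supported on $A$ has energy $\cE_p$, so $\lambda_j^D(A)\ge\lambda_j(H,p)$.
\end{proof}

\begin{coro}\label{cor:repair}
Suppose that \eqref{eq:spread} holds and $t\le9c_\eta\lambda s$.
With $\nu=(1-\eta/2)\lambda$ and $\delta=e^{-\sqrt{40/\eta}}$, every reported set satisfies
\[
\vol(V\setminus A)\le\frac{4t}{\eta\lambda}
\qquad\text{and}\qquad
\lambda_j(H[A])\ge\min\{\lambda_j(H,p),\lambda\}-\eta\lambda\quad\text{for all }j.
\]
\end{coro}

\begin{proof}
Since $2\sqrt{40}+\ln288<19$, we have $c_\eta\le\delta^2/288$.
Hence $t\le\delta^2\lambda s/32<\nu^2\delta^2s/(8\lambda)$, and Lemma~\ref{lem:relax} applies.
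The volume bound follows from \eqref{eq:size} and $\vol(V\setminus A)\le\norm x^2$.
The error in Theorem~\ref{thm:sweep}(b) is $\eta\nu/2$, and replacing $\nu$ by $\lambda$ in the minimum costs at most $\eta\lambda/2$.
\end{proof}

\subsection{Spectral Pruning}\label{sec:prune}

Fix $\lambda>0$.
Let $Z$ be the space of blends of the eigenvectors of $G$ with eigenvalues below $\lambda$, and put
\[
s=\min_{0\ne z\in Z}\frac{\norm z^2}{\max_vz_v^2}.
\]
The main case is $\lambda_2(G)\ge\lambda$.
There $Z$ consists of the constant vectors and $s=\vol(V)$.

\begin{thm}[Spectral pruning]\label{thm:prune}
Let edges of $G$ be deleted one at a time.
Write $H$ for the current graph and $k$ for the total weight deleted so far.
For each of the following guarantees, a deterministic online algorithm maintains a growing set $P$ that satisfies it.
\begin{itemize}
\item[(a)] While $k<\lambda s/128$, we have $\vol(P)\le32k/\lambda$, and $\lambda_j(H-P)\ge\lambda/16$ for every $j$ with $\lambda_j(G)\ge\lambda$.
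\item[(b)] While $k\le c_\eta\lambda s$, we have $\vol(P)\le16k/(\eta\lambda)$, and
\[
\lambda_j(H-P)\ge\min\{\lambda_j(G),\lambda\}-\eta\lambda\qquad\text{for every }j.
\]
\end{itemize}
If $G$ is unweighted, $\mu=d$, and $\lambda\le2$, then after linear initialization the algorithm uses $O(k/\lambda^2)$ arithmetic operations in case (a) and $O(k/(c_\eta\lambda^2))$ in case (b).
\end{thm}

\begin{proof}
Let $p_v$ be twice the deleted weight at $v$, so that $t=4k$ and $d_v^H+p_v\le2d_v$.
Since $(f_u-f_v)^2\le2f_u^2+2f_v^2$, we have $\cE_p\ge\cE_G$.
In particular $\lambda_j(H,p)\ge\lambda_j(G)$.
The orthogonal projection $\Pi$ onto $Z$ satisfies
\begin{equation}\label{eq:proj}
\norm{\Pi f}=\max_{z\in Z,\ \norm z\le1}\ip fz\le\norm f_1/\sqrt s .
\end{equation}
Since $\cE_G(f)\ge\lambda(\norm f^2-\norm{\Pi f}^2)$, condition \eqref{eq:spread} holds.

Resume the relaxation after each deletion and let $P=\{x=1\}$.
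This set only grows.
Part (a) follows from Lemma~\ref{lem:relax} with $\nu=\lambda$ and $\delta=\frac12$, using $\vol(P)\le\norm x_1$ and Theorem~\ref{thm:sweep}(a).
Part (b) is Corollary~\ref{cor:repair}.

For the running time take $N=\lceil2/(\nu\delta)\rceil$.
Store the residuals and a list of the vertices at which a step is allowed.
A deletion changes two residuals.
A step at $v$ costs $O(d_v)$ operations and increases $\norm x_1$ by $d_v/N$.
By \eqref{eq:size} the total cost is $O(k+N\norm x_1)=O(k/(\lambda\delta)^2)$.
\end{proof}

\begin{rem}
Suppose that $\lambda_2(G)\ge\lambda$ and $k=\rho\lambda\vol(V)$ with $\rho$ small.
Taking $\eta=(19/\ln(1/\rho))^2$ removes a fraction $O(\rho\log^2(1/\rho))$ of the volume and loses a fraction $O(1/\log^2(1/\rho))$ of the gap.
For example, fix $d\ge3$ and delete any $o(n)$ edges from a $d$-regular Ramanujan graph on $n$ vertices.
The result has an induced subgraph on $n-o(n)$ vertices with algebraic connectivity at least $d-2\sqrt{d-1}-o(1)$.
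\end{rem}

When the location of the damage is unknown, a semidefinite program supplies the grounding.

\begin{thm}\label{thm:find}
Let $\mu\ge d$, $\lambda>0$, and $0<\rho\le c_\eta$.
Suppose that some set $B$ has $\vol(B)\le\rho\vol(V)$ and $\lambda_2(G-B)\ge\lambda$.
Given $G$, $\lambda$, $\rho$, and $\eta$, one can find a set $P$ with
\[
\vol(P)\le\frac{12\rho}\eta\vol(V)\qquad\text{and}\qquad\lambda_2(G-P)\ge(1-\eta)\lambda
\]
in time polynomial in the input size, $1/\lambda$, and $1/c_\eta$.
\end{thm}

\begin{proof}
Scale weights and masses together so that $\vol(V)=1$.
Consider the groundings with $p_v\le3\lambda\mu_v$, $t\le3\lambda\rho$, and
\begin{equation}\label{eq:lmi}
\cE_p(f)+3\lambda\ip f\ones^2\ge\lambda\norm f^2\qquad\text{for all }f.
\end{equation}
We claim that $p^*=2\lambda\mu\ones_B$ is one of them.
Let $U=V\setminus B$.
The gap of $G[U]$ gives
\[
\lambda\norm{f\ones_U}^2\le\cE(f)+\lambda\ip f{\ones_U}^2/\vol(U).
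\]
Since $\rho\le\frac13$, the Cauchy--Schwarz inequality gives
\[
\frac{\ip f{\ones_U}^2}{\vol(U)}\le\frac32\Big(2\ip f\ones^2+2\rho\norm{f\ones_B}^2\Big)\le3\ip f\ones^2+\norm{f\ones_B}^2 .
\]
These two inequalities prove \eqref{eq:lmi} for $p^*$.

The feasible set is convex and contains the box $p^*+\prod_v[0,\lambda\rho\mu_v]$.
The ellipsoid method therefore finds a feasible $p$ in polynomial time.
By \eqref{eq:lmi}, we have $\lambda_2(G,p)\ge\lambda$, and \eqref{eq:spread} holds with $s=\frac13$.
Now apply Corollary~\ref{cor:repair} with $N=\lceil(1+3\lambda)/(\nu\delta)\rceil$.
\end{proof}

\subsection{Removing Localized Eigenvectors}\label{sec:deloc}

Call a vector $z$ \emph{$K$-delocalized} if its inverse participation ratio is at most $K$, that is,
\[
\vol(V)\,\norm z_4^4\le K\norm z^4 .
\]
Restricting the Courant--Fischer formula to such vectors defines
\[
\lambda_j^{(K)}(G)=\min_U\ \max_{0\ne z\in U}\frac{\cE(z)}{\norm z^2}.
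\]
Here $U$ ranges over the $j$-dimensional spaces consisting of $K$-delocalized vectors, and the value is $+\infty$ if there is none.
Removing a small set barely changes a delocalized vector, so it cannot raise $\lambda_j$ much above $\lambda_j^{(K)}$.
The next theorem shows that this limit is nearly attained.

\begin{thm}\label{thm:deloc}
Let $K\ge1$, let $q$ be a positive integer, and put $C(q,\eta)=6q^2\,2^{\lceil q/c_\eta\rceil}$.
\begin{itemize}
\item[(a)] Every set $P$ with $\vol(P)\le\eta^2\vol(V)/K$ satisfies $\lambda_j(G-P)\le\lambda_j^{(K)}(G)/(1-\eta)$ for all $j$.
\item[(b)] For every finite $\lambda$ with $0<\lambda\le\lambda_q^{(K)}(G)$, some set $P$ with $\vol(P)\le C(q,\eta)\vol(V)/K$ satisfies
\[
\lambda_j(G-P)\ge\min\{\lambda_j^{(K)}(G),\lambda\}-\eta\lambda\qquad\text{for all }j.
\]
\end{itemize}
\end{thm}

\begin{proof}
Scale so that $\vol(V)=1$.
For (a), a $K$-delocalized vector satisfies $\norm{z\ones_P}^2\le\vol(P)^{1/2}\norm z_4^2\le\eta\norm z^2$.
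Restrict an optimal space $U$ to $V\setminus P$ and apply the Courant--Fischer theorem.

For (b) we construct a grounding whose eigenvectors below $\lambda$ are all delocalized.
Let $X$ be a self-adjoint operator with eigenvalues $\alpha_i$ and orthonormal eigenvectors $e_i$.
Its density $X(v)=\sum_i\alpha_ie_i(v)^2$ is a linear function of $X$.
For $\kappa>0$ define
\[
T(\kappa)=\max\big\{\tr\big((\lambda I-\Delta)X\big)\;:\;0\preceq X\preceq I,\ \ \tr X\le q,\ \ X(v)\le\kappa\text{ for all }v\big\}.
\]
This function is nondecreasing and takes values in $[0,q\lambda]$.
Let $J=\lceil q/c_\eta\rceil$.
Among the $J$ values $\kappa=2^{-i}K/(6q^2)$ with $0\le i<J$, there is one with
\[
T(\kappa)-T(\kappa/2)\le q\lambda/J\le c_\eta\lambda .
\]
Fix this $\kappa$ and an optimal $X$.

The operator $0$ satisfies the trace and density constraints strictly, so these constraints have Lagrange multipliers $\sigma\ge0$ and $p\ge0$.
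Put $t=\sum_vp_v$ and $\Delta_p=\Delta+\operatorname{diag}(p_v/\mu_v)$, which is the operator of the form $\cE_p$.
Then $\sigma(q-\tr X)=0$, and $X$ maximizes
\begin{align*}
\mathcal L(Y)&=\tr\big((\lambda I-\Delta)Y\big)+\sigma(q-\tr Y)+\sum_vp_v\big(\kappa-Y(v)\big)\\
&=\tr\big(((\lambda-\sigma)I-\Delta_p)Y\big)+\sigma q+\kappa t
\end{align*}
over $0\preceq Y\preceq I$, with maximum $T(\kappa)$.
It follows that $X$ is the identity on the eigenvectors of $\Delta_p$ below $\lambda-\sigma$, and zero on those above $\lambda-\sigma$.
Evaluating $\mathcal L$ at an optimizer for $\kappa/2$ gives $T(\kappa/2)+\kappa t/2\le T(\kappa)$.
Hence
\begin{equation}\label{eq:light}
t\le2c_\eta\lambda/\kappa .
\end{equation}

We claim that $\sigma=0$.
Otherwise $\tr X=q$.
We can then form $q$ disjoint groups of the eigenvalues $\alpha_i$, each with sum in $[\frac12,1]$.
To form a group, take one remaining $\alpha_i\ge\frac12$ if there is one, and otherwise add remaining values until the sum reaches $\frac12$.
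For a group $\Gamma$ with sum $m$, consider the blend $z=\sum_{i\in\Gamma}\pm\sqrt{\alpha_i}\,e_i$ with independent uniform signs.
It satisfies $\norm z^2=m$ and
\[
\mathbb E\norm z_4^4\le3\sum_v\mu_v\Big(\sum_{i\in\Gamma}\alpha_ie_i(v)^2\Big)^2\le3\kappa m\le6\kappa m^2 .
\]
Fixing suitable signs gives $q$ orthogonal vectors that are $6\kappa$-delocalized.
By the triangle inequality, every $z$ in their span has $\norm z_4\le(6\kappa)^{1/4}\sqrt q\,\norm z$, and so is $K$-delocalized.
The span lies in the range of $X$, where $\cE(z)\le\cE_p(z)\le(\lambda-\sigma)\norm z^2$.
Thus $\lambda_q^{(K)}(G)<\lambda$, a contradiction.

Let $Z_p$ be the span of the eigenvectors of $\Delta_p$ below $\lambda$.
Since $X$ is the identity on $Z_p$, the projection onto $Z_p$ has density at most $\kappa$.
Thus every $z\in Z_p$ satisfies $z_v^2\le\kappa\norm z^2$ at all vertices.
This has two consequences.
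First, \eqref{eq:spread} holds with $s=1/\kappa$, by the argument in \eqref{eq:proj}.
Second, $Z_p$ consists of $K$-delocalized vectors, so $\lambda_j(G,p)\ge\lambda_j^{(K)}(G)$ for $j\le\dim Z_p$.
For larger $j$ we have $\lambda_j(G,p)\ge\lambda$.
By \eqref{eq:light}, Corollary~\ref{cor:repair} applies and gives the eigenvalue bounds.
The removed volume is at most $8c_\eta/(\eta\kappa)\le1/\kappa\le C(q,\eta)/K$.
\end{proof}

Along a sequence of graphs the two bounds meet.

\begin{coro}\label{cor:limit}
Let $G_n$ be graphs such that $\Lambda_j=\lim_{K\to\infty}\liminf_n\lambda_j^{(K)}(G_n)$ is finite for every $j$.
Any sets $P_n$ with $\vol(P_n)=o(\vol(V_n))$ satisfy
\[
\liminf_n\lambda_j(G_n-P_n)\le\Lambda_j ,
\]
and one such sequence attains equality for all $j$ simultaneously.
\end{coro}

\begin{proof}
The inequality follows from Theorem~\ref{thm:deloc}(a).
For each positive integer $q$, take $\eta=1/(q(2+\Lambda_q))$, $K=qC(q,\eta)$, and $\lambda=\Lambda_q-1/q$.
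The values $\lambda_j^{(K)}$ are nonincreasing in $K$.
So there is an $n_q$ such that $\lambda_j^{(K)}(G_n)\ge\Lambda_j-1/q$ for $j\le q$ and $n\ge n_q$.
For these $n$, Theorem~\ref{thm:deloc}(b) gives a set of relative volume at most $1/q$ whose removal leaves $\lambda_j\ge\Lambda_j-2/q$ for all $j\le q$.
If $\lambda\le0$, the empty set has this property.
Take the $n_q$ increasing, and use these sets for $n_q\le n<n_{q+1}$.
\end{proof}

\section{The Clique with Whiskers}\label{sec:model}

The constant $c_\eta$ comes from the logarithmic loss in Theorem~\ref{thm:sweep}(b).
This section shows that its exponential form is necessary for every pruning method.
All of the examples are weighted.
They become examples for the normalized Laplacian after scaling the weights down and adding loops so that degrees equal masses.

\subsection{Definition}

A \emph{whisker} of length $n\ge1$ at a vertex $v_0$ is a path $v_0,v_1,\dots,v_n$ in which the edge $v_{j-1}v_j$ has weight $2\cdot4^{-j}$.
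The vertex $v_j$ has mass $4^{-j}$ for $0<j<n$, and the \emph{tip} $v_n$ has mass $2\cdot4^{-n}$.

For $\ell\ge6$ and $0\le\epsilon\le1/(100\ell)$, the graph $\cW_{\ell,\epsilon}$ has three parts.
\begin{itemize}
\item There is a clique on $b_0,\dots,b_\ell$ with edge weights $(1+\epsilon/16)/(\ell+1)$, except that the weight of $b_ib_{i+1}$ is reduced by $\epsilon/2$ for $1\le i<\ell$.
The masses are $2$ at $b_0$, $1+\epsilon$ at $b_1$, $1-\epsilon/2$ at $b_\ell$, and $1+\epsilon/2$ at the other $b_i$.
\item For $1\le i\le\ell$, the vertex $b_i$ carries a whisker of length $n_i=\ell+1-i$.
\item For $1\le i<\ell$, a \emph{link} of weight $\epsilon4^{-n_i}$ joins the tips of whiskers $i$ and $i+1$.
\end{itemize}

\subsection{Eigenpairs}

Given a vector $f$, write its value at the vertex $v_j$ of whisker $i$ as $2^ju_{i,j}$.
Let $a_i=f(b_i)$ and $y_i=u_{i,n_i}$, so that $u_{i,0}=a_i$.
Let $g_i$ be the vector that has $u_{i,j}=1$ for $0\le j\le n_i$, equals $-1$ at $b_0$, and vanishes elsewhere.

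\begin{lemma}\label{lem:form}
Every vector $f$ on $\cW_{\ell,\epsilon}$ satisfies
\begin{equation}\label{eq:form}
\begin{split}
\cE(f)-\tfrac12\norm f^2={}&\sum_{i=1}^\ell\sum_{j=1}^{n_i}(u_{i,j}-u_{i,j-1})^2+\frac\epsilon{16}\sum_{i=0}^\ell a_i^2-\frac{1+\epsilon/16}{\ell+1}\Big(\sum_{i=0}^\ell a_i\Big)^2\\
&+\epsilon\sum_{i=1}^{\ell-1}\Big[\big(y_i-\tfrac12y_{i+1}\big)^2-\big(a_i-\tfrac12a_{i+1}\big)^2\Big].
\end{split}
\end{equation}
Moreover, $\lambda_2(\cW_{\ell,\epsilon})\ge\frac12$.
\end{lemma}

\begin{proof}
Edge $j$ of a whisker has energy
\[
2\big(u_j-\tfrac12u_{j-1}\big)^2=(u_j-u_{j-1})^2+u_j^2-\tfrac12u_{j-1}^2 .
\]
Sum over whisker $i$, and subtract half the squared norm of $f$ on its vertices outside the clique.
What remains is $\sum_j(u_{i,j}-u_{i,j-1})^2-\frac12a_i^2$.
The terms $-\frac12a_i^2$, together with the clique masses at $\epsilon=0$, contribute $-\sum_{i=0}^\ell a_i^2$.
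The clique before the reductions contributes
\[
(1+\epsilon/16)\Big(\sum_ia_i^2-\frac1{\ell+1}\Big(\sum_ia_i\Big)^2\Big).
\]
The reductions and the $\epsilon$ terms of the masses contribute
\[
-\epsilon\sum_{i=1}^{\ell-1}\Big[\tfrac12(a_i-a_{i+1})^2+\tfrac12a_i^2-\tfrac14a_{i+1}^2\Big]
=-\epsilon\sum_{i=1}^{\ell-1}\big(a_i-\tfrac12a_{i+1}\big)^2 .
\]
Link $i$ contributes $\epsilon(y_i-\frac12y_{i+1})^2$.
This proves \eqref{eq:form}.

Now assume $\sum_{i=0}^\ell a_i=0$.
Let $a=(a_1,\dots,a_\ell)$ and $e=y-a$, and write $|\cdot|$ for the unweighted Euclidean norm.
By the Cauchy--Schwarz inequality, the double sum in \eqref{eq:form} is at least $|e|^2/\ell$.
The map $M:a\mapsto(a_i-\frac12a_{i+1})_{1\le i<\ell}$ has norm at most $\frac32$, so
\[
|My|^2-|Ma|^2\ge-2|Ma||Me|\ge-\tfrac92|a||e| .
\]
Hence \eqref{eq:form} is at least $|e|^2/\ell+\epsilon|a|^2/16-\frac92\epsilon|a||e|$.
This is nonnegative because $81\epsilon\ell\le1$.
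Thus $\cE(f)\ge\frac12\norm f^2$ on a hyperplane, which gives $\lambda_2\ge\frac12$.
\end{proof}

For $\epsilon=0$, the vectors $g_1,\dots,g_\ell$ lie in the kernel of the form \eqref{eq:form}, so they are eigenvectors with eigenvalue $\frac12$.
For $\epsilon>0$, the links add energy to their blends, and the changes to the clique take almost all of it away again.
The gap therefore depends on every link.

\subsection{Minimal Pruning}

A clique without whiskers already shows that the volume bound in Theorem~\ref{thm:prune}(b) is optimal up to the factor $16$.

\begin{thm}\label{thm:lowsmall}
Fix $\eta\in(0,1)$, $\lambda>0$, and a positive integer $m$.
Let $G$ be the clique on $n$ vertices with unit masses and weights $\lambda/n$, so that $\lambda_2(G)=\lambda$.
As $n\to\infty$, one can delete weight $k=(1+o(1))m\eta\lambda$ to obtain a graph $H$ in which $\lambda_2(H-P)\ge(1-\eta)\lambda$ forces
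\[
\vol(P)\ge m=(1-o(1))\frac k{\eta\lambda}.
\]
\end{thm}

\begin{proof}
Mark $m$ vertices, and at each of them delete $i=\lfloor\eta n\rfloor+1$ edges to unmarked vertices.
Suppose that $A=V\setminus P$ has at least two vertices and contains a marked vertex $v$.
Let $D$ be the number of neighbors of $v$ in $H[A]$, so that $D\le|A|-1$ and $D\le n-1-i$.
Testing with the centered indicator of $v$ gives
\[
\lambda_2(H[A])\le\frac\lambda n\cdot\frac{D|A|}{|A|-1}\le\frac\lambda n(D+1)<(1-\eta)\lambda .
\]
So $P$ contains every marked vertex, or at least $n-1$ vertices.
\end{proof}

With whiskers, one very light edge forces an exponentially larger repair.

\begin{thm}\label{thm:lowlarge}
Let $\ell\ge6$, $\epsilon=1/(100\ell)$, $\eta=1/(1000\ell^2)$, and $\lambda=\frac12$.
Let $H$ be obtained from $\cW_{\ell,\epsilon}$ by deleting the first link, which has weight $k=\epsilon4^{-\ell}$.
Every set $P$ with $\lambda_2(H-P)\ge(1-\eta)\lambda$ satisfies
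\[
\vol(P)\ge\frac12\ge4^\ell\,\frac k\lambda .
\]
\end{thm}

\begin{proof}
Suppose that $\vol(P)<\frac12$, and let $A=V\setminus P$.
Then $A$ contains the clique and the tip of whisker $\ell$, since each of these vertices has mass at least $\frac12$.
Let $i\ge2$ be the least index such that $A$ contains the tip of whisker $i$.
The link between whiskers $i-1$ and $i$ is absent from $H[A]$.
We show that $\lambda_2(H[A])<(1-\eta)\lambda$.

Suppose first that $A$ misses a vertex of whisker $i$.
Let $S$ be the longest segment of this whisker that contains the tip and lies in $A$.
The only possible edge from $S$ to $A\setminus S$ is the link to whisker $i+1$, of weight $\epsilon4^{-n_i}\le\epsilon\vol(S)/2$.
Also $\vol(S)\le\frac12\le\vol(A)/2$.
Testing with the centered indicator of $S$ gives $\lambda_2(H[A])\le\epsilon<(1-\eta)\lambda$.

Otherwise $A$ contains the support of $g_i$.
In the intact graph, \eqref{eq:form} gives $\cE(g_i)-\frac12\norm{g_i}^2=\epsilon/8$.
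The absent link carried energy $\epsilon/4$.
Hence in $H[A]$ we have
\[
\cE_A(g_i)-\tfrac12\norm{g_i}^2\le-\epsilon/8 .
\]
Direct summation gives
\[
|\ip{g_i}\ones|=|\mu_{b_i}-1|\le\epsilon,
\qquad
\norm{g_i}^2=\mu_{b_i}+n_i+3<2\ell .
\]
Let $g$ be $g_i$ minus its mean on $A$.
Since $\vol(A)\ge2$, we have $\norm{g_i}^2-\epsilon^2/2\le\norm g^2<2\ell$.
Therefore
\[
\cE_A(g)-\tfrac12\norm g^2\le-\frac\epsilon8+\frac{\epsilon^2}4\le-\frac\epsilon{10},
\]
and $\lambda_2(H[A])<\frac12-\epsilon/(20\ell)=(1-\eta)\lambda$.
\end{proof}

\begin{coro}\label{cor:sharp}
Let $F(\eta)$ be the least number with the following property.
Whenever edges of total weight $k$ are deleted from a weighted graph with $\lambda_2\ge\lambda$, removing some set of volume at most $F(\eta)k/\lambda$, possibly all of $V$, leaves a gap of at least $(1-\eta)\lambda$.
Then $F(\eta)=e^{\Theta(1/\sqrt\eta)}$ as $\eta\to0$.
Moreover, Theorem~\ref{thm:prune}(b) is false if $c_\eta$ is replaced by $e^{-o(1/\sqrt\eta)}$.
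\end{coro}

\begin{proof}
Use Theorem~\ref{thm:prune}(b) if $k\le c_\eta\lambda\vol(V)$, and remove $V$ otherwise.
This gives $F(\eta)\le\max\{16/\eta,1/c_\eta\}$.
Lemma~\ref{lem:form} and Theorem~\ref{thm:lowlarge} with $\ell=\lfloor(1000\eta)^{-1/2}\rfloor$ give $F(\eta)\ge4^\ell$.
In that example $k\le4^{-\ell}\lambda\vol(V)$, and $4^\ell>16/\eta$ for small $\eta$.
This proves the last claim.
\end{proof}

\subsection{A Necessary Residual Tolerance}

The lower bound for pruning also shows that the loss in Theorem~\ref{thm:sweep}(b) has the right order.

\begin{coro}
Let $\ell\ge6$ and $\delta=2^{-\ell}$.
The error term in Theorem~\ref{thm:sweep}(b) cannot be replaced by $\nu/(2000\ell^2)$, even for $j=2$.
\end{coro}

\begin{proof}
Suppose that it could.
Take $H$, $k$, $\eta$, and $\lambda$ from Theorem~\ref{thm:lowlarge}, and ground $H$ as in the proof of Theorem~\ref{thm:prune}.
Run the relaxation with this $\delta$ and with $\nu=(1-\eta/2)\lambda$.
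Here $s=\vol(V)\ge\ell$, and
\[
t=4k=\frac{4^{-\ell}}{25\ell}<\frac{4^{-\ell}\ell}{64}<\frac{\nu^2\delta^2s}{8\lambda}.
\]
Lemma~\ref{lem:relax} bounds the removed volume by $4t/(\eta\lambda)=320\,\ell\,4^{-\ell}<\frac12$.
The supposed error term equals $\eta\nu/2$, so the remaining gap would be at least $(1-\eta/2)\nu\ge(1-\eta)\lambda$.
This contradicts Theorem~\ref{thm:lowlarge}.
\end{proof}

\section{Conclusions}

A one-sided pointwise residual of a nonnegative vector controls the low spectrum of its sweep set on every weighted graph.
Any relative tolerance below one preserves a gap of $\nu$ up to a constant factor.
In the worst case, preserving it up to a factor $1-\eta$ takes a tolerance of $e^{-\Theta(1/\sqrt\eta)}$.
When few edges have been deleted, coordinate relaxation reaches this tolerance after changing the vector on a small volume.
This gives expander pruning without passing through Cheeger's inequality.
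The same mechanism removes localized eigenvectors, and asymptotically leaves only the low eigenvalues that delocalized vectors force.

Several questions remain.
Our update time is amortized, and we do not know whether the worst-case bounds available for conductance~\cite{MPS} extend to the spectral gap.
Our lower bounds use widely varying weights, so a polynomial threshold in place of $c_\eta$ remains possible for unweighted graphs of bounded degree.
Finally, the constant $C(q,\eta)$ in Theorem~\ref{thm:deloc} is exponential in $q$, and we have no lower bound that requires this.

\begin{thebibliography}{99}

\bibitem{ACL}
R.~Andersen, F.~Chung, and K.~Lang.
Local graph partitioning using PageRank vectors.
In \emph{Proc.\ FOCS}, 2006.

\bibitem{BBCES}
A.~Bagchi, A.~Bhargava, A.~Chaudhary, D.~Eppstein, and C.~Scheideler.
The effect of faults on network expansion.
\emph{Theory of Computing Systems}, 39, 2006.

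\bibitem{Barta}
J.~Barta.
Sur la vibration fondamentale d'une membrane.
\emph{C.\ R.\ Acad.\ Sci.\ Paris}, 204, 1937.

\bibitem{CMPS}
D.~Chen, S.~Meierhans, M.~Probst Gutenberg, and T.~Saranurak.
Parallel and distributed expander decomposition: simple, fast, and near-optimal.
arXiv:2410.13451, 2024.

\bibitem{CO}
A.~Coja-Oghlan.
On the Laplacian eigenvalues of $G_{n,p}$.
\emph{Combinatorics, Probability and Computing}, 16, 2007.

\bibitem{CM}
M.~Cucuringu and M.~W. Mahoney.
Localization on low-order eigenvectors of data matrices.
arXiv:1109.1355, 2011.

\bibitem{FSB}
J.~P. Fairbanks, G.~D. Sanders, and D.~A. Bader.
Spectral partitioning with blends of eigenvectors.
arXiv:1510.04658, 2015.

\bibitem{Fiedler}
M.~Fiedler.
A property of eigenvectors of nonnegative symmetric matrices and its application to graph theory.
\emph{Czechoslovak Mathematical Journal}, 25, 1975.

\bibitem{FRSCM}
K.~Fountoulakis, F.~Roosta-Khorasani, J.~Shun, X.~Cheng, and M.~W. Mahoney.
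Variational perspective on local graph clustering.
\emph{Mathematical Programming}, 174, 2019.

\bibitem{LS}
B.~Louf and F.~Skerman.
Finding large expanders in graphs: from topological minors to induced subgraphs.
arXiv:2012.15722.

\bibitem{MPS}
S.~Meierhans, M.~Probst Gutenberg, and T.~Saranurak.
Expander pruning with polylogarithmic worst-case recourse and update time.
arXiv:2504.00544, 2025.

\bibitem{Moser}
J.~Moser.
On Harnack's theorem for elliptic differential equations.
\emph{Communications on Pure and Applied Mathematics}, 14, 1961.

\bibitem{NSW}
D.~Nanongkai, T.~Saranurak, and C.~Wulff-Nilsen.
Dynamic minimum spanning forest with subpolynomial worst-case update time.
In \emph{Proc.\ FOCS}, 2017.

\bibitem{OV}
L.~Orecchia and N.~K. Vishnoi.
Towards an SDP-based approach to spectral methods: a nearly-linear-time algorithm for graph partitioning and decomposition.
In \emph{Proc.\ SODA}, 2011.

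\bibitem{PS}
P.~Peng and R.~Shen.
Testing for a large induced expander: sublinear algorithms and query lower bounds.
arXiv:2611.04766, 2026.

\bibitem{SW}
T.~Saranurak and D.~Wang.
Expander decomposition and pruning: faster, stronger, and simpler.
In \emph{Proc.\ SODA}, 2019. arXiv:1812.08958.

\bibitem{Simon}
B.~Simon.
Semiclassical analysis of low lying eigenvalues, I.
\emph{Annales de l'Institut Henri Poincar\'e A}, 38, 1983.

\bibitem{Zhang}
P.~Zhang.
Robust spectral detection of global structures in the data by learning a regularization.
In \emph{Advances in Neural Information Processing Systems}, 2016.

\end{thebibliography}

\end{document}
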